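# Exact Consensusability Conditions for Multi-agent Systems with Delay and Independent Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when identical discrete-time linear agents can reach mean-square consensus if each has its own input delay and loses control packets independently of the others. The agents are controllable and have no stable modes. Their controllers communicate reliably, one hop per step, over a connected undirected graph. Some causal protocol, possibly nonlinear and time-varying, achieves consensus if and only if a set of coupled Riccati equations has a positive definite solution. A second necessary and sufficient condition is obtained for linear time-invariant protocols that use relative states and no acknowledgments. In both classes, a predictor-like protocol succeeds whenever any protocol does. Finally, let $\rho>1$ be the spectral radius of the agent, and let the delays and dropout rates be equal. Under the linear protocols, arbitrarily large networks of maximum degree $\Delta\ge3$ can reach average consensus at a fixed positive dropout rate if $\rho^2<\Delta-1$, and cannot if $\rho^2>\Delta-1$.

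## I. Introduction

Unstable agents can agree only if feedback removes their differences faster than their dynamics amplify them. The consensusability problem asks when this is possible [1], [2]. For discrete-time single-input agents, You and Xie [2] showed that a common static gain exists if and only if the product of the moduli of the unstable eigenvalues is below $(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. Here $\lambda_2$ and $\lambda_N$ are the extreme nonzero Laplacian eigenvalues. Their ratio has since been the usual measure of the network.

Input delay alone can be compensated by prediction. With packet dropout the delay matters again, because the prediction error grows during the delay [3]. Xu, Zhang and Xie [4] studied consensus under both effects, using a predictor-like protocol and one dropout process shared by all agents. They obtained a sufficient condition in general, a necessary condition for single-input agents, and an exact condition for scalar agents. They left non-identical dropouts open.

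Losses on the links between agents were treated in [5]–[8]. In particular, [7] gives an exact condition for single-input agents with identical i.i.d. losses and no delay. Two agents with correlated input noise were analyzed in [9]. The work closest to ours is that of Xu, Zhang and Wang [10], who considered non-identical fading of the input channels, with and without delay. They proved consensusability for $A=B=1$ and gave sufficient conditions for general agents. The obstacle to an exact condition is that independent dropouts couple the Laplacian modes. To our knowledge, no such condition is known for general agents on general graphs, nor any converse covering all protocols.

This paper solves the problem for independent dropouts with arbitrary rates and delays, under Assumptions 1–3 below.

1. Theorem 1 characterizes consensusability over **all causal protocols** by coupled Riccati equations, or equivalently by a linear matrix inequality (LMI). The graph enters through its distances. For fully actuated agents the condition has a closed form.
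2. Theorem 2 characterizes consensusability over **all linear time-invariant relative protocols**, of any order. For average consensus of single-input agents on a vertex-transitive graph, with equal delays and rates, it becomes one inequality in the sizes of the balls of the graph (Theorem 3).
3. Theorem 4 gives a **sharp degree threshold** for average consensus under these linear protocols, again with equal delays and rates. Below the threshold, one protocol of fixed order works on almost all regular graphs. Above it, we find the exponent with which the best tolerable dropout rate decays in the network size.

Several tools are borrowed. Lemma 2 is a form of the minimum-energy formula for delayed plants [11], and Lemma 3 is a version of the mean-square small-gain theorem [12]. Sorting disturbances by who has learned of them comes from decentralized control with additive noise [13]. Describing relative feedback through closed-loop responses is discussed in [14]. The fixed-order protocol combines the predictor of [4], the exchange of controller states in [15], and second-order diffusion [16]. Related limits on large networks without dropouts appear in [17], [18].

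Section II fixes the graph notation and Section III states the problem. Section IV collects four lemmas. Section V contains the main results and Section VI concludes. Three of the lemmas are proved in the Appendix.

*Notation.* $M'$ is the transpose and $M^*$ the conjugate transpose. $M>0$ ($M\ge0$) means positive definite (semidefinite), and inequalities between tuples hold componentwise. We write $\|x\|_P^2=x'Px$ and $a_+=\max\{a,0\}$. The symbol $\delta_{ij}$ is the Kronecker delta, $[M_1;M_2]$ is a block column, and $\rho(M)$ is the spectral radius. We abbreviate $\rho=\rho(A)$.

## II. Algebraic Graph Theory

The graph is undirected, with vertices $1,\dots,N$, where $N\ge2$. Let $N_i$ be the set of neighbors of $i$, let $\ell_{ij}$ be the distance from $i$ to $j$, and let $\bar\ell$ be the diameter. Put
$$\mathcal B_i(r)=\{j:\ell_{ij}\le r\},\qquad b_i(r)=|\mathcal B_i(r)|,\qquad h_{ij}=(\ell_{ij}-1)_+ .$$
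Thus $h_{ij}$ is the number of relays between $j$ and $i$, and $h_{il}\le h_{ij}+h_{jl}+1$. The unweighted Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$.

We use two published facts. Fix $\Delta\ge3$ and $\varepsilon>0$, and draw a $\Delta$-regular graph uniformly on an even number $N$ of vertices. With probability tending to one as $N\to\infty$:

- **(G1)** $|\lambda_i-\Delta|\le2\sqrt{\Delta-1}+\varepsilon$ for all $i\ge2$ [19], [20];
- **(G2)** $\bar\ell\le(1+\varepsilon)\log_{\Delta-1}N$ [21].

## III. Problem Formulation

The agents obey
$$x_i(k+1)=Ax_i(k)+\gamma_i(k)Bu_i(k-d_i),\qquad i=1,\dots,N, \tag{1}$$
where $x_i\in R^n$, $u_i\in R^m$, the delays $d_i\ge0$ are integers, and $u_i(k)=0$ for $k<0$. The initial state $x(0)$ is deterministic, and $\bar x(0)$ denotes the average of the $x_i(0)$.

**Assumption 1.** $A$ has no eigenvalue in the open unit disk, $(A,B)$ is controllable, and $B$ has full column rank.

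**Assumption 2.** The variables $\gamma_i(k)\in\{0,1\}$ are independent over $i$ and $k$, with $P(\gamma_i(k)=0)=p_i\in(0,1)$.

**Assumption 3.** The graph is connected.

These assumptions are in force throughout. Define
$$v_i(k)=(1-p_i)u_i(k-d_i),\qquad w_i(k)=\frac{\gamma_i(k)}{1-p_i}-1,\qquad s_i=\frac{p_i}{1-p_i},$$
and $e_i(k)=w_i(k)v_i(k)$. Then $w_i(k)$ has mean zero and variance $s_i$, and
$$x_i(k+1)=Ax_i(k)+Bv_i(k)+Be_i(k). \tag{2}$$

As in [4], neighboring controllers exchange data reliably once per step. We consider two classes of protocols.

**Definition 1.** A protocol is *causal* if $u_i(k)$ is any measurable function of the states $x_j(t)$ with $t\le k-h_{ij}$ and the acknowledgments $\gamma_j(t)$ with $t<k-h_{ij}$, for $j=1,\dots,N$. It may also use a shared random seed independent of the dropouts, provided the inputs have finite second moments.

**Definition 2.** A protocol is *linear relative* if
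$$\begin{bmatrix}\xi_i(k+1)\\ u_i(k)\end{bmatrix}=\sum_{j\in\mathcal B_i(1)}\Big(\mathsf F_{ij}\xi_j(k)+\mathsf G_{ij}[x_j(k)-x_i(k)]\Big),\qquad \xi_i(0)=0, \tag{3}$$
with constant matrices and controller states $\xi_i$ of any finite dimension.

Every linear relative protocol is causal. The protocols of [2] and [4] have the form (3).

**Definition 3.** A protocol achieves *mean-square consensus* if $E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$ and all $x(0)$. It does so *with weights* $\Pi_1,\dots,\Pi_N\in R^{n\times n}$, where $\sum_j\Pi_j=I$, if in addition
$$Ex_i(k)-A^k\sum_j\Pi_jx_j(0)\to0 .$$
The case $\Pi_j=I/N$ is *average consensus*.

**Remark 1.** If the rates and delays are equal, the protocol of [4] has $\sum_iu_i(k)=0$. Any consensus it achieves is therefore average consensus.

Set $\tau_{ij}=d_i+h_{ij}$. Induction on $k$, using $h_{il}\le h_{ij}+h_{jl}+1$, gives the following property of every causal protocol.

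**(P1)** $v_i(k)$ is a function of $x(0)$, the seed, and the $\gamma_j(t)$ with $t<k-\tau_{ij}$.

In particular, the $e_i(k)$ have mean zero and are mutually uncorrelated.

For a protocol (3), the *noise-free loop* is (2)–(3) with the $e_i$ removed. In this loop, $x_i(k)$ and $\xi_i(k)$ depend only on the initial states in $\mathcal B_i(k)$. Adding a common vector to all initial states changes no input. Hence:

**(P2)** In the noise-free loop, $v_i(k)=0$ for $k<d_i$, and $v_i(d_i+r)$ is a linear function of the differences $x_j(0)-x_i(0)$, $j\in\mathcal B_i(r+1)$.

## IV. Preliminaries on Riccati Equations and Linear Protocols

By the Schur complement, if $\Sigma\ge0$ has first block column $[I;K]X$ with $X>0$, then
$$\Sigma\ge[I;K]X[I;K]'. \tag{4}$$
Also, for complex vectors $a,b$ and $|\lambda|>1$, completing the square in $a$ gives
$$\|a\|^2-\|\lambda a+b\|^2\le\frac{\|b\|^2}{|\lambda|^2-1}. \tag{5}$$

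The first two lemmas concern the inequality
$$X>(A+BK)X(A+BK)'+\Omega,\qquad X>0, \tag{6}$$
where $\Omega\ge0$. When $\rho>1$, we fix a nonzero row vector $y$ with $yA=\lambda y$ and $|\lambda|=\rho$. Controllability gives $yB\ne0$.

**Lemma 1.** If $\rho>1$ and (6) holds, then $yBKXK'B'y^*>(\rho^2-1)\,y\Omega y^*$.

*Proof.* Multiply (6) by $y$ and $y^*$, and apply (5) with $a=yX^{1/2}$ and $b=yBKX^{1/2}$. ∎

Define numbers $\beta_l$ and $J_t$ by
$$\frac{\det(zI-A)}{\det(I-zA)}=\sum_{l\ge0}\beta_lz^l,\qquad J_t=\sum_{l=0}^t\beta_l^2-1. \tag{7}$$
Thus $J_0=(\det A)^2-1$. For scalar $A=a$, we have $J_t=(a^2-1)a^{2t}$.

**Lemma 2.** Let $m=1$. There is a matrix $P_*\ge0$ such that, for every $\Omega\ge0$, the infimum of $KXK'$ subject to (6) is $\operatorname{tr}(P_*\Omega)$. Moreover, $B'(A')^tP_*A^tB=J_t$.

For a protocol (3), write the response of the noise-free loop as
$$x_i(k)=\sum_j\Phi_{ij}(k)x_j(0),\qquad v_i(k)=\sum_j\Psi_{ij}(k)x_j(0).$$
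For a tuple $Q=(Q_1,\dots,Q_N)$ of symmetric $m\times m$ matrices, put
$$\mathcal M(Q)_i=s_i\sum_{k\ge0}\sum_j\Psi_{ij}(k)BQ_jB'\Psi_{ij}(k)' .$$

**Lemma 3.** A linear relative protocol achieves mean-square consensus if and only if both of the following hold.

- (a) There are $\Pi_j$ with $\sum_j\Pi_j=I$ such that $\Phi_{ij}(k)-A^k\Pi_j\to0$ exponentially for all $i,j$.
- (b) There is a tuple $Q>0$ with $Q>\mathcal M(Q)$.

The $\Pi_j$ are then its weights, and they are unique.

The last lemma describes what an agent can infer from the differences within a ball. Given weights $\Pi_j$ and matrices $Q_j>0$, define
$$\bar\Pi_{i,r}=\sum_{j\notin\mathcal B_i(r)}\Pi_j,\qquad S_{i,r}=\Big(\sum_{j\in\mathcal B_i(r)}Q_j^{-1}\Big)^{-1},$$
$$D_{i,r}=\sum_{j\notin\mathcal B_i(r)}\Pi_jBQ_jB'\Pi_j'+\bar\Pi_{i,r}BS_{i,r}B'\bar\Pi_{i,r}'. \tag{8}$$
For $\nu=(\nu_1,\dots,\nu_N)$ with $\nu_j\in R^n$, and with $B^\dagger=(B'B)^{-1}B'$, put
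$$g_i(\nu)=\nu_i-\sum_j\Pi_j\nu_j,\qquad g_{i,r}(\nu)=\sum_{j\in\mathcal B_i(r)}\big(\Pi_j+\bar\Pi_{i,r}BS_{i,r}Q_j^{-1}B^\dagger\big)(\nu_i-\nu_j).$$
Note that $g_{i,0}=0$. For $r\ge\bar\ell$, we have $g_{i,r}=g_i$ and $D_{i,r}=0$.

**Lemma 4.** Let $\nu_j=B\omega_j$, where the $\omega_j$ are independent centered Gaussian vectors with covariances $Q_j$. Fix $i$, and let $\mathcal H_r$ be generated by the differences $\nu_j-\nu_i$, $j\in\mathcal B_i(r)$. Then $g_{i,r}=E[g_i|\mathcal H_r]$. The increment $g_{i,r+1}-g_{i,r}$ is independent of $\mathcal H_r$ and has covariance $D_{i,r}-D_{i,r+1}\ge0$.

## V. Mean-square Consensusability

### A. Causal protocols

For gains $K_j\in R^{m\times n}$ and $H_j\in R^{n\times n}$, put $M_{ij}=\delta_{ij}BK_j-H_j$ and
$$\mathcal T(X)_i=(A+BK_i)X_i(A+BK_i)'+\sum_js_jA^{\tau_{ij}}M_{ij}X_jM_{ij}'(A')^{\tau_{ij}}. \tag{9}$$
The gain $H_j$ will specify the part of agent $j$'s dropout error that the whole network follows.

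**Theorem 1.** The following statements are equivalent.

1. Some causal protocol achieves mean-square consensus of (1).
2. There are $K_j$, $H_j$ and $X_j>0$ such that $X>\mathcal T(X)$.
3. There are matrices $\Sigma_j\ge0$ of order $2n+m$, with leading $n\times n$ blocks $X_j$, such that
$$X_i-C\Sigma_iC'-\sum_js_jC_{ij}\Sigma_jC_{ij}'>0,\qquad i=1,\dots,N, \tag{10}$$
where $C=[A\ \ B\ \ 0]$ and $C_{ij}=A^{\tau_{ij}}[0\ \ \ \delta_{ij}B\ \ {-I}]$.
4. The coupled Riccati equations
$$P_j=I+A'P_jA-A'P_jB\big[B'P_jB+s_jB'\Theta_jB\big]^{-1}B'P_jA, \tag{11}$$
$$\Theta_j^{-1}=\big[(A')^{d_j}P_jA^{d_j}\big]^{-1}+\Big[\sum_{i\ne j}(A')^{\tau_{ij}}P_iA^{\tau_{ij}}\Big]^{-1},$$
have a solution $P_1,\dots,P_N>0$.

If they hold, protocol (12) below achieves average consensus at an exponential rate. If they fail, there are $x(0)$ and $c>0$ such that $\sum_iE\|x_i(k)-x_1(k)\|^2\ge c$ for all $k$ and all causal protocols.

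*Proof.* To pass from 2) to 3), take $\Sigma_j=[I;K_j;H_j]X_j[I;K_j;H_j]'$. Conversely, (10) forces $X_j>0$, and (4) then gives 2).

Next, the adjoint of $\mathcal T$ is
$$\mathcal T^*(P)_j=(A+BK_j)'P_j(A+BK_j)+s_j\sum_iM_{ij}'(A')^{\tau_{ij}}P_iA^{\tau_{ij}}M_{ij}.$$
Complete the square in $H_j$ and then in $K_j$. This shows that the right side of (11) is the minimum of $I+\mathcal T^*(P)_j$ over $(K_j,H_j)$, in the semidefinite order.

Both $\mathcal T$ and $\mathcal T^*$ preserve this order. Under 2), their powers therefore decay geometrically. The iteration of (11) from $P_j=I$ is nondecreasing and bounded by $\sum_k(\mathcal T^*)^k(I)$, so it converges to a solution. Under 4), the minimizing gains give $P>\mathcal T^*(P)$, and then $X=\sum_k\mathcal T^k(I)$ satisfies 2). It remains to compare 1) with the other statements.

*Sufficiency.* Assume 2), and let $k_0=\max_{i,j}\tau_{ij}$. Set $z_i(k)=0$ for $k<k_0$, and $z_i(k_0)=A^{k_0}[x_i(0)-\bar x(0)]$. With $\eta_j(k)=w_j(k)z_j(k)$, define
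$$\begin{aligned}z_i(k+1)&=(A+BK_i)z_i(k)+\sum_jA^{\tau_{ij}}M_{ij}\eta_j(k-\tau_{ij}),\qquad k\ge k_0,\\ u_i(k)&=K_iz_i(k+d_i)/(1-p_i),\qquad k\ge0.\end{aligned} \tag{12}$$

This protocol is causal. Controller $i$ knows all initial states by time $k_0-d_i$. The value $\eta_j(k-\tau_{ij})$ is known to controller $j$ one step after time $k-\tau_{ij}$. It reaches controller $i$ at time $k+1-d_i$, which is when $z_i(k+1)$ is needed.

Introduce the reference $\chi(0)=\bar x(0)$, $\chi(k+1)=A\chi(k)+\sum_jH_j\eta_j(k)$. Since $v_i=K_iz_i$, equations (2) and (12) give, by induction for $k\ge k_0$,
$$x_i(k)-\chi(k)=z_i(k)+\sum_j\sum_{l=0}^{\tau_{ij}-1}A^lM_{ij}\eta_j(k-1-l). \tag{13}$$

The $\eta_j(t)$ are centered and mutually uncorrelated. The vector $z_i(k)$ is an affine function of those with $t<k-\tau_{ij}$. Hence $Z_i(k)=Ez_i(k)z_i(k)'$ satisfies
$$Z_i(k+1)=(A+BK_i)Z_i(k)(A+BK_i)'+\sum_js_jA^{\tau_{ij}}M_{ij}Z_j(k-\tau_{ij})M_{ij}'(A')^{\tau_{ij}}.$$
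Choose $\vartheta\in(0,1)$ with $\mathcal T(X)\le\vartheta^{k_0+1}X$. Induction gives $Z_i(k)\le c\vartheta^kX_i$ for some $c$. By (13), $E\|x_i(k)-\chi(k)\|^2$ decays exponentially. Since $E\chi(k)=A^k\bar x(0)$, this is average consensus.

*Necessity.* Suppose that 3) fails. We construct a nondecreasing quantity that bounds the disagreement from below.

*Step 1: a dual certificate.* As the $\Sigma_j\ge0$ vary, the left sides of (10) form a convex cone. This cone misses the open cone of positive definite tuples. By separation, there are $P_i\ge0$, not all zero, whose trace pairing with every element of the first cone is nonpositive.

Take one $\Sigma_j$ equal to $[x;v;\chi][x;v;\chi]'$ and the others zero, and minimize over $\chi$. This gives
$$\|Ax+Bv\|_{P_j}^2+c_j(v)\ge\|x\|_{P_j}^2\qquad\text{for all }x,v,j, \tag{14}$$
where
$$c_j(v)=s_j\min_\chi\sum_i\|A^{\tau_{ij}}(\delta_{ij}Bv-\chi)\|^2_{P_i}.$$

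For $x=(x_1,\dots,x_N)$, define the nonnegative quadratic forms
$$V_{j,r}(x)=\min_\chi\sum_i\|A^{(\tau_{ij}-r)_+}(x_i-\chi)\|_{P_i}^2,\qquad V(x)=\min_\chi\sum_i\|x_i-\chi\|_{P_i}^2 .$$
Suppose that $x_i^+=Ax_i+Bv_i$, with $v_i=0$ whenever $\tau_{ij}>r$. Then
$$V_{j,r+1}(x^+)+\sum_ic_i(v_i)\ge V_{j,r}(x). \tag{15}$$
To see this, write a minimizer for $V_{j,r+1}(x^+)$ as $A\chi$, which is possible because $A$ is invertible. Use $\chi$ in $V_{j,r}(x)$. The terms with $\tau_{ij}>r$ coincide, and (14) applies to the others. The same argument proves (15) for $V$, with no restriction on the $v_i$.

*Step 2: $V$ is not identically zero.* Taking $v=0$ in (14) gives $A^{-1}\ker P_i\subseteq\ker P_i$. Thus $\ker P_i$ is invariant under $A$.

If $V\equiv0$, every $x$ admits a $\chi$ with $x_i-\chi\in\ker P_i$ for all $i$. Invariance then gives $c_j\equiv0$ for all $j$. Iterating (14) with $v=Kx$ and $A+BK$ Schur stable yields $P_j=0$ for all $j$, a contradiction. We may therefore fix $x(0)$ with $V(x(0))>0$.

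*Step 3: orthogonal components of a trajectory.* Take any causal protocol. Let $\mathcal F_t$ be generated by the seed and the dropouts before time $t$. The closed subspaces $L^2(\mathcal F_0)$ and $w_j(t)L^2(\mathcal F_t)$, over all $j$ and $t\ge0$, are mutually orthogonal. Let $\mathsf P_0$ and $\mathsf P_{j,t}$ be the orthogonal projections onto them, applied entrywise. They have three properties:

- $e_j(t)$ lies in the range of $\mathsf P_{j,t}$.
- $\mathsf P_{j,t}x(k)=0$ for $k\le t$.
- $\mathsf P_{j,t}v_i(k)=0$ for $k\le t+\tau_{ij}$. Indeed, by (P1), $w_j(t)$ is then independent of $v_i(k)$ and $\mathcal F_t$ jointly.

Project (2). The component $\mathsf P_{j,t}x$ first appears at time $t+1$, with value $Be_j(t)$ at agent $j$ and zero elsewhere. Consequently,
$$EV_{j,0}\big(\mathsf P_{j,t}x(t+1)\big)=Ec_j(v_j(t)). \tag{16}$$
For $k>t$, it evolves as in (15), with $r=k-t-1$ and inputs $\mathsf P_{j,t}v_i(k)$. Likewise, $\mathsf P_0x$ evolves with inputs $\mathsf P_0v_i(k)$.

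*Step 4: monotonicity.* Put
$$\Lambda(k)=EV(\mathsf P_0x(k))+\sum_j\sum_{t<k}EV_{j,k-t-1}(\mathsf P_{j,t}x(k)).$$
By (15) and (16),
$$\Lambda(k+1)-\Lambda(k)\ge\sum_iE\Big[c_i(v_i(k))-c_i(\mathsf P_0v_i(k))-\sum_j\sum_{t<k}c_i(\mathsf P_{j,t}v_i(k))\Big].$$
The right side is nonnegative by Bessel's inequality.

There are only finitely many distinct forms $V_{j,r}$ and $V$. Taking $\chi=x_1$ bounds each of them by $c'\sum_i\|x_i-x_1\|^2$, with $c'$ independent of the protocol. A second use of Bessel's inequality gives
$$c'\sum_iE\|x_i(k)-x_1(k)\|^2\ge\Lambda(k)\ge\Lambda(0)=V(x(0))>0 .$$
Hence 1) fails, and the last assertion also holds. ∎

**Remark 2.** With $H_j=0$, statement 2) is the delay-dependent stabilizability condition of each agent alone [3], [4]. Cooperation replaces the matrix $(A')^{d_j}P_jA^{d_j}$ in that condition by the smaller matrix $\Theta_j$. Protocol (12) is linear. It needs only initial differences and acknowledgments, so absolute measurements and nonlinear processing cannot improve on it.

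**Corollary 1.** Let $\rho>1$ and $\kappa_i=s_i(\rho^2-1)\rho^{2d_i}$. Define $W_{ii}=0$ and $W_{ij}=\rho^{2(\ell_{ij}-1)}$ for $i\ne j$. Consensusability under causal protocols requires
$$\rho\big(\operatorname{diag}\{(\kappa_i-1)_+\}\,W\big)<1. \tag{17}$$
If $B$ is square, (17) is also sufficient. If all $\kappa_i$ equal $\kappa$, it reads $\kappa<1+1/\rho(W)$.

*Proof. Necessity.* Use statement 2), and put $\mathbf a_j=\sqrt{s_j}\,yBK_jX_j^{1/2}$ and $\mathbf h_j=\sqrt{s_j}\,yH_jX_j^{1/2}$. Lemma 1 gives
$$\|\mathbf a_i\|^2/\kappa_i-\|\mathbf a_i-\mathbf h_i\|^2>\sum_jW_{ij}\|\mathbf h_j\|^2 .$$
When $\kappa_i>1$, (5) bounds the left side by $\|\mathbf h_i\|^2/(\kappa_i-1)$. Hence the principal submatrix in (17) indexed by $\{i:\kappa_i>1\}$ has spectral radius below one. The other rows vanish.

*Sufficiency.* By continuity, choose $\tilde\rho>\rho$ and $\tilde\kappa_i>\max\{1,s_i(\tilde\rho^2-1)\tilde\rho^{2d_i}\}$ so that (17) holds for $\tilde\kappa_i$ and the corresponding matrix $\tilde W$. There is then a positive vector $\mu$ with $\mu_i>(\tilde\kappa_i-1)(\tilde W\mu)_i$. Choose $X_0>0$ with $AX_0A'\le\tilde\rho^2X_0$. Put $\pi_j=1-1/\tilde\kappa_j$ and $t_j=\mu_j/(\tilde\kappa_j\pi_j^2)$, and set
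$$BK_j=-(1-\tilde\rho^{-2})A,\qquad H_j=\pi_jBK_j,\qquad X_j=\tilde\rho^{2d_j}t_jX_0.$$
Substitution in (9) shows that $X>\mathcal T(X)$ follows from
$$t_i>\tilde\kappa_i(1-\pi_i)^2t_i+\sum_j\tilde W_{ij}\tilde\kappa_j\pi_j^2t_j.$$
This is the defining inequality for $\mu$. ∎

**Remark 3.** A scalar agent can be stabilized alone exactly when $\kappa_i<1$. Thus consensus can be possible even though no agent can be stabilized. For scalar agents with equal $\kappa_i$, the margin gained is exactly $1/\rho(W)$.

### B. Linear relative protocols

Without acknowledgments, a linear controller must estimate its own dropout error by comparison with other agents. The comparison improves as data arrive from larger balls, but meanwhile the error grows. With $D_{i,r}$ from (8), this trade-off is measured by the finite sum
$$\Omega_i=\sum_{r\ge0}A^{d_i+r}(D_{i,r}-D_{i,r+1})(A')^{d_i+r}.$$

**Theorem 2.** Some linear relative protocol achieves mean-square consensus with weights $\Pi_j$ if and only if there are $Q_i>0$, $X_i>0$ and $K_i$ such that, for all $i$,
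$$X_i>(A+BK_i)X_i(A+BK_i)'+\Omega_i,\qquad Q_i>s_iK_iX_iK_i'. \tag{18}$$
In that case protocol (20) below does so. System (1) is consensusable under linear relative protocols if and only if (18) is feasible for some weights.

*Proof.* The last sentence follows from the first and Lemma 3. In the noise-free loop, write $\epsilon_i(k)=x_i(k)-A^k\sum_j\Pi_jx_j(0)$. Then $\epsilon_i(0)=g_i(x(0))$ and $\epsilon_i(k+1)=A\epsilon_i(k)+Bv_i(k)$.

*Necessity.* Take $Q$ from Lemma 3. Start the noise-free loop from $x_j(0)=B\omega_j$, as in Lemma 4. Fix $i$, and put
$$z(r)=\epsilon_i(d_i+r)-A^{d_i+r}(g_i-g_{i,r+1}),\qquad z(-1)=0 .$$
Then, for $r\ge0$,
$$z(r)=Az(r-1)+Bv_i(d_i+r-1)+A^{d_i+r}(g_{i,r+1}-g_{i,r}). \tag{19}$$
By (P2) and induction, the first two terms on the right are $\mathcal H_r$-measurable. By Lemma 4, the third is centered and independent of them. Let
$$\Sigma=\sum_{r\ge0}E\,[z(r);v_i(d_i+r)][z(r);v_i(d_i+r)]',$$
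which is finite by Lemma 3(a). Taking second moments in (19) and summing gives
$$\Sigma_{11}=[A\ \ B]\Sigma[A\ \ B]'+\Omega_i,\qquad s_i\Sigma_{22}=\mathcal M(Q)_i<Q_i .$$

Choose $K_0$ and $X_0>0$ with $X_0>(A+BK_0)X_0(A+BK_0)'$. Add $\varepsilon[I;K_0]X_0[I;K_0]'$ to $\Sigma$. For small $\varepsilon>0$, the first relation becomes a strict inequality "$>$" and the second inequality persists. Write the new first block column as $[I;K_i]X_i$. Then (4) gives (18).

*Sufficiency.* Let $\nu_j(k)=0$ for $k<0$, let $\nu_j(0)=x_j(0)$, and let $\nu_j(k)=x_j(k)-Ax_j(k-1)-Bv_j(k-1)$ for $k\ge1$. Starting from $\zeta_i(-1)=0$, use
$$\begin{aligned}\zeta_i(k)&=(A+BK_i)\zeta_i(k-1)+\sum_{r\ge0}A^{d_i+r}(g_{i,r+1}-g_{i,r})\big(\nu(k-r)\big),\\ u_i(k)&=K_i\zeta_i(k)/(1-p_i).\end{aligned} \tag{20}$$

For a neighbor $j$, controller $i$ can form $\nu_i(k)-\nu_j(k)$ at time $k$ from relative states and stored inputs. These differences are relayed and added along shortest paths. At time $k$, controller $i$ therefore has $\nu_i(k-r)-\nu_j(k-r)$ for every $j\in\mathcal B_i(r+1)$. The sum in (20) is finite, so the protocol has the form (3).

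In the noise-free loop, $\nu(k)=0$ for $k\ge1$. Induction gives
$$\epsilon_i(d_i+r)-\zeta_i(r)=A^{d_i+r}(g_i-g_{i,r+1})(x(0)),$$
which vanishes for $r\ge\bar\ell$. By (18), $A+BK_i$ is Schur stable. Hence Lemma 3(a) holds with the given weights.

Now take $x_j(0)=B\omega_j$. By Lemma 4, the matrix $Y_i=\sum_rE\zeta_i(r)\zeta_i(r)'$ solves
$$Y_i=(A+BK_i)Y_i(A+BK_i)'+\Omega_i.$$
Thus $Y_i\le X_i$, and $\mathcal M(Q)_i=s_iK_iY_iK_i'<Q_i$. This is Lemma 3(b). ∎

For single-input agents, the gains can be eliminated. For a positive vector $q\in R^N$, define
$$\varphi_{i,r}(q)=\frac1{N^2}\sum_{j\notin\mathcal B_i(r)}q_j+\Big(1-\frac{b_i(r)}N\Big)^2\Big(\sum_{j\in\mathcal B_i(r)}\frac1{q_j}\Big)^{-1}.$$
With $J_t$ from (7), also put
$$\Gamma_i=s_i\sum_{r\ge0}J_{d_i+r}\Big(\frac1{b_i(r)}-\frac1{b_i(r+1)}\Big). \tag{21}$$

**Theorem 3.** Let $m=1$. Some linear relative protocol achieves average consensus if and only if there is a positive vector $q$ with
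$$q_i>s_i\sum_{r\ge0}J_{d_i+r}\big[\varphi_{i,r}(q)-\varphi_{i,r+1}(q)\big],\qquad i=1,\dots,N. \tag{22}$$
The condition $\max_i\Gamma_i<1$ is sufficient, and $\min_i\Gamma_i<1$ is necessary. On a vertex-transitive graph with equal rates and delays, the exact condition is therefore $\Gamma_1<1$.

*Proof.* For $\Pi_j=I/N$ and $Q_j=q_j$, we have $D_{i,r}=\varphi_{i,r}(q)BB'$. Lemma 2 turns (18) into (22).

Summation by parts rewrites the right side of (22) as
$$s_i\Big[J_{d_i}\varphi_{i,0}(q)+\sum_{r\ge1}\beta_{d_i+r}^2\varphi_{i,r}(q)\Big].$$
It is thus nondecreasing and homogeneous of degree one in $q$. Since $\varphi_{i,r}(\mathbf 1)=1/b_i(r)-1/N$, its value at $q=\mathbf 1$ is $\Gamma_i$. This proves the sufficient condition. For the necessary one, scale $q$ so that $\min_jq_j=1$, and use (22) at a minimizing index. ∎

**Remark 4.** By Lemma 2, a single-input agent alone is stabilizable exactly when $s_iJ_{d_i}<1$. In (21), the network acts as an additional delay that equals $r$ with weight $1/b_i(r)-1/b_i(r+1)$.

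**Example 1.** Take $A=\sqrt2$, $B=1$, $d_i=0$ and $p_i=p$ on a cycle of eight agents.

- The protocol of [4] fails for every $p$. Its mean dynamics require $A<(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)\approx1.34$.
- The ball sizes are $1,3,5,7,8$. By Theorem 3, linear relative protocols can achieve average consensus exactly when $p<105/242$.
- Here $\rho(W)=22$. By Corollary 1, causal protocols can achieve consensus exactly when $p<23/45$. One agent alone is stabilizable only when $p<1/2$.

**Example 2.** Take scalar agents with $A=a>1$ and equal rates and delays on the $h$-dimensional hypercube. The eigenratio is $1/h$, so the protocol of [4] fails for all large $h$. With $\kappa$ as in Corollary 1 and $b(r)=b_1(r)$, Theorem 3 gives the exact condition $\kappa G_h<1$, where
$$G_h=\sum_{r\ge0}\frac{a^{2r}\binom h{r+1}}{b(r)\,b(r+1)}.$$

The term $r=0$ tends to one. A term with $1\le r<h/2$ is at most $a^{2r}/\binom hr$, which tends to zero and is bounded by $a^{2r}/\binom{2r}r$. The terms with $r\ge h/2$ have $b(r)\ge2^{h-1}$, so their sum is at most $4[(1+a^2)/4]^h$. Dominated convergence gives $G_h\to1$ when $a^2<3$.

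On the other hand, $G_h\ge a^{-2}4^{-h}[(1+a^2)^h-1]$, which diverges when $a^2>3$. The critical dropout rate thus tends to that of a single agent for $a<\sqrt3$, and to zero for $a>\sqrt3$.

### C. Large networks of bounded degree

We return to general $m$. Let $p_i=p$, $s_i=s$ and $d_i=d$. Define $p^*(N,\Delta)$ as the supremum of the rates $p$ for which a linear relative protocol achieves average consensus on some connected graph with $N$ vertices and maximum degree at most $\Delta$.

**Theorem 4.** Fix $A$, $B$, $d$ and $\Delta\ge3$, with $\rho>1$. Put $\alpha=\log\rho^2/\log(\Delta-1)$, and let $N\to\infty$ through even values.

1. If $\rho^2<\Delta-1$, there is $p_0>0$ such that, for every $p<p_0$, protocol (25) achieves average consensus on a fraction tending to one of all $\Delta$-regular graphs. Its order and gains depend neither on the agent nor on the graph.
2. If $\rho^2\ge\Delta-1$, then $p^*(N,\Delta)=N^{1-\alpha+o(1)}$.
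3. If $\rho^2=\Delta-1$ and $m=1$, then $p^*(N,\Delta)=O(1/\log N)$.

For single-input agents, $p^*(N,\Delta)$ therefore stays bounded away from zero if and only if $\rho^2<\Delta-1$.

*Proof. Upper bounds.* On a graph of maximum degree at most $\Delta$, we have $b_i(r)\le3(\Delta-1)^r$. For $N\ge6$, put $R=\lfloor\log_{\Delta-1}(N/6)\rfloor$. Then $b_i(R)\le N/2$.

Suppose that (18) holds with $\Pi_j=I/N$. Let $q_j=yBQ_jB'y^*>0$, and choose $i$ with $q_i$ minimal. The increments $D_{i,r}-D_{i,r+1}$ are semidefinite, and those with $r\ge R$ sum to $D_{i,R}$. Lemma 1 and (8) therefore give
$$q_i>s(\rho^2-1)\,y\Omega_iy^*\ge s(\rho^2-1)\rho^{2R}\,yD_{i,R}y^*\ge s(\rho^2-1)\rho^{2R}\frac{q_i}{2N}.$$
Since $\rho^{2R}\ge\rho^{-2}(N/6)^\alpha$, we obtain $p<s=O(N^{1-\alpha})$.

For 3), Lemmas 1 and 2 with $\Omega=A^tBB'(A')^t$ give $J_t\ge(\rho^2-1)\rho^{2t}$. Insert this in (21) and sum by parts. For every $i$,
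$$\Gamma_i\ge s\frac{(\rho^2-1)^2}{\rho^2}\sum_{r=0}^R\rho^{2r}\Big(\frac1{b_i(r)}-\frac1N\Big)\ge s\frac{(\rho^2-1)^2}{\rho^2}\cdot\frac{R+1}6 .$$
Theorem 3 now gives 3).

*A polynomial estimate.* Fix $\sigma$ with $(\Delta-1)^{-1/2}<\sigma<1$. Then $2\sqrt{\Delta-1}<2\sigma\Delta/(1+\sigma^2)<\Delta$. By (G1), a fraction tending to one of the $\Delta$-regular graphs satisfy
$$|\lambda_i-\Delta|\le\frac{2\sigma\Delta}{1+\sigma^2},\qquad i\ge2, \tag{23}$$
and these graphs are connected. Define polynomials by $f_{-1}=f_0=1$ and
$$f_{r+1}(\lambda)=(1+\sigma^2)(1-\lambda/\Delta)f_r(\lambda)-\sigma^2f_{r-1}(\lambda).$$
Then $f_r(0)=1$ and $\deg f_r\le r$. On the interval (23), write $(1+\sigma^2)(1-\lambda/\Delta)=2\sigma\cos\phi$. The recurrence gives
$$f_r=\sigma^r\,\frac{\sin(r+1)\phi-\sigma\sin r\phi}{\sin\phi}.$$
Hence
$$\|f_r(L)-\mathbf 1\mathbf 1'/N\|\le(2r+1)\sigma^r. \tag{24}$$

*Proof of 1).* Choose $\sigma<1/\rho$, and choose $K$ with $F=A+BK$ Schur stable. Let
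$$\hat x_i(k)=A^dx_i(k)+\sum_{l=0}^{d-1}A^{d-1-l}Bv_i(k+l)$$
be the predictor of $x_i(k+d)$ from [4]. With $\psi_i(-1)=\zeta_i(-1)=0$ and $\theta_i(k)=\hat x_i(k)-F\zeta_i(k-1)$, use
$$\begin{aligned}\psi_i(k)&=\sigma^2A\psi_i(k-1)+\frac{1+\sigma^2}\Delta\sum_{j\in N_i}[\theta_i(k)-\theta_j(k)],\\ \zeta_i(k)&=F\zeta_i(k-1)+\psi_i(k),\qquad u_i(k)=K\zeta_i(k)/(1-p).\end{aligned} \tag{25}$$
This has the form (3), with $2n+md$ states per controller.

In the noise-free loop, $\hat x_i(k)=x_i(k+d)$, and so $\theta_i(k+1)=A[\theta_i(k)-\psi_i(k)]$. Induction gives, for the stacked vectors,
$$\theta(k)=\big(f_k(L)\otimes A^{d+k}\big)x(0),\qquad \psi(k)=\big([f_k(L)-f_{k+1}(L)]\otimes A^{d+k}\big)x(0).$$
By (24) and $\rho\sigma<1$, the three linear maps from $x(0)$ to
$$\psi(k),\qquad \zeta(k),\qquad \theta(k)-\mathbf 1\otimes A^{d+k}\bar x(0)$$
have norms at most $c\vartheta^k$. The constants $c$ and $\vartheta<1$ depend neither on $p$ nor on the graph satisfying (23).

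Since $x_i(k+d)=\theta_i(k)+F\zeta_i(k-1)$, Lemma 3(a) holds with $\Pi_j=I/N$. Since $v_i(k+d)=K\zeta_i(k)$, we also have $\mathcal M(I)_i\le sc'I$, with $c'$ independent of $p$ and the graph. Lemma 3(b) holds whenever $s<1/c'$.

*Lower bound in 2).* Take a graph satisfying (23) and (G2). Column $i$ of $f_r(L)$ is supported on $\mathcal B_i(r)$ and sums to one, so its squared norm is at least $1/b_i(r)$. By (24),
$$\frac1{b_i(r)}-\frac1N\le(2r+1)^2\sigma^{2r}.$$
With $Q_j=I$ and $\Pi_j=I/N$, we have $D_{i,r}=(1/b_i(r)-1/N)BB'$. Since $\rho\sigma>1$, it follows that
$$\|\Omega_i\|\le\|B\|^2\sum_{r<\bar\ell}\|A^{d+r}\|^2(2r+1)^2\sigma^{2r}\le N^{(1+\varepsilon)\log_{\Delta-1}(\rho^2\sigma^2)+o(1)}.$$

Fix $K$ with $F=A+BK$ Schur stable. Take $K_i=K$ and $X_i=\sum_tF^t(\Omega_i+I)(F')^t$. Then (18) holds whenever $s<c/(1+\max_i\|\Omega_i\|)$, with $c>0$ independent of the graph. Letting $\varepsilon\downarrow0$ and $\sigma\downarrow(\Delta-1)^{-1/2}$ gives $p^*(N,\Delta)\ge N^{1-\alpha-o(1)}$. ∎

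**Remark 5.** The degree restriction is specific to linear relative protocols that average. If each agent is stabilizable alone, protocol (12) with $H_j=0$ achieves average consensus on every connected graph. When $\rho^2>\Delta-1$, acknowledgments thus make the difference between a fixed tolerable dropout rate and one that vanishes with the network size.

The results also settle formationability in the setting of this paper.

**Corollary 2.** Let offsets $o_i$ satisfy $A(o_i-o_j)=o_i-o_j$ for all $i,j$. Theorems 1–4 remain valid, in the variables $x_i-o_i+o_1$, for the formation objective $E\|[x_i(k)-o_i]-[x_j(k)-o_j]\|^2\to0$.

*Proof.* These variables satisfy (1). ∎

## VI. Conclusions

For agents with input delays and independent dropouts, we obtained exact consensusability conditions over all causal protocols and over all linear relative protocols. Predictor-like protocols attain both limits. For linear relative protocols that average, large networks of bounded degree have a threshold at $\rho^2=\Delta-1$.

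The results do not cover correlated dropouts, including the common process of [4], or losses between controllers. Protocols (12) and (20) use the graph and an exact model, and their robustness has not been studied. Unlike (10), the multi-input condition (18) is not given as a convex test.

## Appendix

*Proof of Lemma 2.* For $\varepsilon>0$, let $P_\varepsilon$ be the stabilizing solution of
$$P=\varepsilon I+A'PA-A'PB(1+B'PB)^{-1}B'PA,$$
and let $K_\varepsilon=-(1+B'P_\varepsilon B)^{-1}B'P_\varepsilon A$. As $\varepsilon\downarrow0$, $P_\varepsilon$ decreases to some $P_*\ge0$, and $K_\varepsilon$ converges to some $K_*$.

Inequality (6) requires $F=A+BK$ to be Schur stable. For such a $K$, the infimum over $X$ is $\operatorname{tr}(P_K\Omega)$, where $P_K=\sum_t(F')^tK'KF^t$. Linear-quadratic optimality gives $P_\varepsilon\le P_K+\varepsilon\sum_t(F')^tF^t$ and $P_{K_\varepsilon}\le P_\varepsilon$. The first assertion follows.

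Put $c=1+B'P_*B$ and $\phi(z)=\det(I-z(A+BK_*))$. The limit of the return-difference identity [22] is
$$c|\phi(z)|^2=|\det(I-zA)|^2=|\det(zI-A)|^2,\qquad |z|=1.$$
Neither $\phi(z)$ nor $\det(zI-A)$ vanishes in the open unit disk. Uniqueness of the spectral factor gives $\sqrt c\,\phi(z)=\pm\det(zI-A)$. Since
$$\phi(z)/\det(I-zA)=1-zK_*(I-zA)^{-1}B,$$
we obtain $\beta_0^2=c$ and $\beta_{t+1}^2=c(K_*A^tB)^2$.

The limiting Riccati equation is $A'P_*A-P_*=cK_*'K_*$. Thus $B'(A')^tP_*A^tB$ starts at $\beta_0^2-1$ and increases by $\beta_{t+1}^2$ from $t$ to $t+1$. It therefore equals $J_t$. ∎

*Proof of Lemma 3.* The term $Be_j(t)$ in (2) acts as a new initial state at time $t+1$. By time invariance,
$$v_i(k)=\sum_j\Big[\Psi_{ij}(k)x_j(0)+\sum_{t<k}\Psi_{ij}(k-1-t)Be_j(t)\Big]. \tag{26}$$
The same formula holds for $x_i(k)$, with $\Phi$ in place of $\Psi$. The summands are mutually orthogonal once the deterministic terms are grouped together.

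*Necessity.* The second moments of the closed-loop state obey a finite-dimensional linear recursion with constant coefficients. Hence $E\|x_i(k)-x_j(k)\|^2$, which tends to zero, does so exponentially. For $j\ne i$, independence gives
$$E\|x_i(k+1)-x_j(k+1)\|^2\ge s_iE\|Bv_i(k)\|^2.$$
So $E\|v_i(k)\|^2$ and $\Psi_{ij}(k)$ decay exponentially.

The norms $\|A^{-t}\|$ grow at most polynomially. Therefore
$$\Pi_{ij}=\delta_{ij}I+\sum_{t\ge0}A^{-t-1}B\Psi_{ij}(t)$$
exists, and
$$\Phi_{ij}(k)-A^k\Pi_{ij}=-\sum_{t\ge k}A^{k-t-1}B\Psi_{ij}(t)$$
decays exponentially. By Assumption 1, $A^kM\to0$ implies $M=0$. Consensus of the means therefore shows that $\Pi_{ij}$ does not depend on $i$, and the same fact shows that the weights are unique. By (P2), $\sum_j\Psi_{ij}(t)=0$, so the weights sum to $I$. This proves (a).

Now consider the $Nm$ initial states in which one agent starts at a column of $B$ and the others start at zero. Let $U_i$ be the sum of $\sum_kEe_i(k)e_i(k)'$ over these initial states. It is finite, and (26) gives $U=\mathcal M(I+U)$. Thus $Q=I+U$ satisfies (b).

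*Sufficiency.* By (a), $B\Psi_{ij}(k)=\Phi_{ij}(k+1)-A\Phi_{ij}(k)$ decays exponentially. Choose $\vartheta\in(0,1)$ with $\mathcal M(Q)\le\vartheta Q$. For any $x(0)$, (26) shows that $U_i^{(T)}=\sum_{k\le T}Ee_i(k)e_i(k)'$ satisfies
$$U^{(T)}\le cQ+\mathcal M(U^{(T-1)}),$$
with $c$ independent of $T$. Hence $U^{(T)}\le cQ/(1-\vartheta)$ for all $T$.

The kernels $\Phi_{ij}-\Phi_{lj}$ are square summable by (a). The formula for $x_i(k)$ then gives $\sum_kE\|x_i(k)-x_l(k)\|^2<\infty$. Taking means identifies the weights. ∎

*Proof of Lemma 4.* Put $\bar\omega=S_{i,r}\sum_{j\in\mathcal B_i(r)}Q_j^{-1}\omega_j$. Direct substitution gives
$$g_i-g_{i,r}=\bar\Pi_{i,r}B\bar\omega-\sum_{j\notin\mathcal B_i(r)}\Pi_jB\omega_j .$$
This vector has covariance $D_{i,r}$. For every $j\in\mathcal B_i(r)$, we have $E\bar\omega\omega_j'=S_{i,r}$. The vector is therefore uncorrelated with the differences that generate $\mathcal H_r$, and by joint Gaussianity it is independent of them. Hence $g_{i,r}=E[g_i|\mathcal H_r]$.

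The increment $g_{i,r+1}-g_{i,r}$ is likewise independent of $\mathcal H_r$, and it is orthogonal to $g_i-g_{i,r+1}$. Its covariance is thus $D_{i,r}-D_{i,r+1}$. ∎
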